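# Polyhedral Bandits in Polylogarithmic Time: The Limits of the Nearest Neighbour Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Pasteris, Hicks and Mavroudis reduce contextual bandits to learning on a tree in which each trial is attached to its nearest neighbour. With $K$ actions and $T$ i.i.d. contexts in $[0,1]^d$, they obtain regret $\tilde{\mathcal O}(K^{1/(d+1)}T^{d/(d+1)})$ in polylogarithmic time per trial. We ask how far this can be improved for policies cut out by hyperplanes. We construct a different tree, online and in polylogarithmic amortised time, which needs no distributional or margin assumption on contexts of polylogarithmic bit length. Against an adaptive adversary it gives the same regret, times $1+k$, for every policy defined by $k$ hyperplanes. A matching lower bound shows that every concave function of $k$ which some algorithm attains as a regret bound, in any running time, is attained by ours up to a factor $T^{o(1)}$. With full information the same tree gives regret $kT^{1-1/d+o(1)}$, which in the plane is the minimax rate for every $1\le k\le\sqrt T$.

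## 1 Introduction

In the contextual bandit problem we repeatedly see a context $x_t$, choose one of $K$ actions, and observe the loss of that action alone. The algorithm CBNN of Pasteris, Hicks and Mavroudis [17] uses the contexts only to choose a *parent* $n(t)<t$ for each trial. Against any sequence of actions $\boldsymbol y$ its regret is $\tilde{\mathcal O}((\rho+\Phi(\boldsymbol y)/\rho)\sqrt{KT})$. Here $\rho$ is a parameter and $\Phi(\boldsymbol y)-1$ counts the trials at which $\boldsymbol y$ differs from its value at the parent. With nearest neighbours as parents, and binned i.i.d. contexts in $[0,1]^d$, this gives regret $\tilde{\mathcal O}(K^{1/(d+1)}T^{d/(d+1)})$ as $T\to\infty$.

For arbitrary contexts the nearest neighbour tree can fail completely: a single hyperplane forces linear regret (Section 4.1). We ask whether another tree, built equally fast, can avoid this, and whether the exponent can then be lowered. Our comparators are the *$k$-policies*, which are arbitrary functions of $k$ halfspaces. They include polytopes, oblique decision trees and nearest-prototype rules.

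We give the following answers.

- **The assumptions can be removed.** In polylogarithmic amortised time we obtain regret $\tilde{\mathcal O}((1+k)K^{1/(d+1)}T^{d/(d+1)})$ for all $k$ at once. Contexts and losses may both react to our past actions.
- **The resulting bound is optimal.** No algorithm improves its coefficient by more than logarithmic factors. By varying one parameter, our algorithm matches every attainable bound that is concave in $k$, up to a factor $T^{o(1)}$.
- **The reduction can give no more.** For one halfspace and a context sequence known in advance, no choice of parents, binning and $\rho$ extracts a better exponent from the guarantee of CBNN.
- **Full information lowers the exponent to $1-1/d$.** In the plane this gives online classification at the minimax rate $kT^{1/2+o(1)}$ in polylogarithmic amortised time.

The second statement has two restrictions. It concerns concave bounds, a form shared by the bounds of [17]; for one known $k$, the inefficient algorithm EXP4 [1] can do better. It also needs losses that react to the learner. For oblivious losses our matching lower bound is the third statement, which applies only to the reduction.

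The main technical contribution is a partition tree that is built online. Each point is placed irrevocably on arrival, the total time is quasi-linear, and every hyperplane cuts few edges at every scale.

The closest earlier work is as follows. The hierarchical rule of [18] improves on [17] by allowing contexts near the decision boundary to be held out. Its Euclidean bound pays for each such context and for a cover of the boundary by balls, so it can be linear in $T$ for one hyperplane. The oracle-efficient algorithm of [2] has near-optimal regret, but needs i.i.d. contexts and an optimisation oracle. Functions of halfspaces in fixed dimension were learnt online in polynomial time in [3], with full and noiseless feedback. Fast agnostic fitting of one halfspace to a fixed sample is treated in [15]. We know of no earlier polylogarithmic-time algorithm with near-optimal agnostic regret for arbitrary context sequences, even for one halfplane under full information.

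Our tree builds on offline range searching. Reweighting the hyperplanes that have been crossed is due to Chazelle and Welzl [6], and cutting space by sampled hyperplanes goes back to Clarkson [7]. Simplicial partitions and the recursion of depth $\mathcal O(\log\log T)$ are due to Matoušek [16]; see also [5]. Randomly sampled weight updates appear in [8], and sampling against an adaptive adversary is studied in [4]. These range-searching structures either see all the points first or rebuild after insertions, whereas a learner has to keep its past decisions.

Our lower bound for all algorithms adapts a construction of Marinov and Zimmert [14]; see also [19] for deterministic losses. The new point is that an efficient algorithm meets it. For switching regret, the corresponding obstruction disappears against an oblivious adversary [20].

## 2 Notation

We write $[m]:=\{1,\dots,m\}$, and $[\![p]\!]$ for the indicator of a predicate $p$. The logarithms $\log$ and $\ln$ have bases $2$ and $e$. Each vertex of a tree counts as its own ancestor and descendant.

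The dimension $d\ge2$ is fixed and constants may depend on it. We take $T=2^L\ge64$ with $L$ an integer, and $2\le K\le T$. The notation $\tilde{\mathcal O}$ hides powers of $L$. Real arithmetic, exponentials and uniform draws from $[0,1]$ take unit time.

Contexts lie in $\mathcal C:=\{0,2^{-b},2\cdot2^{-b},\dots,1\}^d$, where $L\le b\le L^{\mathcal O(1)}$. For $\theta\in\mathbb R^{d+1}$ let $\theta(x):=\theta_0+\sum_{i\in[d]}\theta_ix_i$. A *halfspace* is a function on $\mathcal C$ of the form $x\mapsto[\![\theta(x)>0]\!]$. It *splits* a set of contexts, or the trials carrying them, if it is not constant on that set.

Given parents $n(t)\in[t-1]$ and $\boldsymbol y\in[K]^T$, we put
$$\Phi(\boldsymbol y):=1+\sum_{t>1}[\![y_t\ne y_{n(t)}]\!].$$

## 3 Results

### 3.1 The General Result

**Definition 3.1.** *A ranked parent rule receives $x_1,\dots,x_T\in\mathcal C$ one at a time. On each trial $t>1$ it outputs a parent $n(t)\in[t-1]$ and a rank $r(t)\in\{0,\dots,L\}$. We set $r(1):=L$. A function $y$ on $\mathcal C$ cuts the trial $t>1$ if $y(x_t)\ne y(x_{n(t)})$.*

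**Theorem 3.2.** *There is a randomised ranked parent rule, with total running time $\tilde{\mathcal O}(T)$, whose tree satisfies the following. Each context may be chosen with knowledge of all the earlier random choices of the rule.*

*(a) The height is at most $2L$ and each vertex has at most $3L$ children.*

*(b) Each trial $t$ has at most $2^{r(t)}$ descendants, and $r(n(t))\ge r(t)$ for $t>1$.*

*(c) With probability at least $1-T^{-2}$, for every $j$, every halfspace cuts at most*
$$\Gamma_j\,(T/2^j)^{1-1/d}$$
*trials of rank $j$. Here $\Gamma_j$ is non-increasing in $j$ and $\Gamma_j= L^{\mathcal O(1+\ln(L/\max\{j,1\}))}$.*

We write $\Gamma:=\Gamma_0$, so that $\Gamma=\exp(\mathcal O((\ln\ln T)^2))=T^{o(1)}$. For ranks $j=\Omega(L)$ the factor $\Gamma_j$ is polylogarithmic.

### 3.2 Bandits with Polyhedral Policies

*Learner* plays $T$ trials against *Nature*. Trial $t$ has three steps:

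1. Nature, knowing $a_1,\dots,a_{t-1}$, chooses $x_t\in\mathcal C$ and $\boldsymbol\ell_t\in[0,1]^K$. Learner sees $x_t$.
2. Learner picks $a_t\in[K]$.
3. Learner sees $\ell_{t,a_t}$.

**Definition 3.3.** *A $k$-policy is a function $y(x)=f(h_1(x),\dots,h_k(x))$, where the $h_i$ are halfspaces and $f:\{0,1\}^k\to[K]$ is arbitrary. A $0$-policy is a constant. The regret is $R(y):=\sum_{t\in[T]}(\ell_{t,a_t}-\ell_{t,y(x_t)})$.*

**Theorem 3.4.** *For every $A\in[\sqrt{KT},T]$ there is an algorithm with total running time $\tilde{\mathcal O}(T)$ such that, for all $k\ge0$ and all $k$-policies $y$,*
$$\mathbb E[R(y)]\in\tilde{\mathcal O}\left(A+\Gamma\,k\,T\,(K/A)^{1/d}\right).$$
*The factor $\Gamma$ can be dropped if $A\le KT^{1-\epsilon}$ for a constant $\epsilon>0$. In particular, $A:=K^{1/(d+1)}T^{d/(d+1)}$ gives*
$$\mathbb E[R(y)]\in\tilde{\mathcal O}\left((1+k)\,K^{\frac1{d+1}}T^{\frac d{d+1}}\right).$$

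Real contexts in $[0,1]^d$ can be rounded to $\mathcal C$. This adds to the regret at most the number of contexts within distance $\sqrt d\,2^{-b}$ of the $k$ hyperplanes. For i.i.d. contexts of bounded density that number has expectation $\mathcal O(k)$.

### 3.3 Lower Bounds

The first lower bound applies to every algorithm.

**Theorem 3.5.** *Let $A\in(0,T]$. Suppose an algorithm has $\mathbb E[R(y)]\le A$ for every constant policy and every strategy of Nature. Then there are a $k$-policy $y$ with $k\le d\,(72A/K)^{1/d}$, and a strategy of Nature with i.i.d. contexts, for which $\mathbb E[R(y)]\ge T/32$.*

Hence a guarantee of the form $(1+k)B$ requires $B\in\Omega(K^{1/(d+1)}T^{d/(d+1)})$. More generally, the whole trade-off in Theorem 3.4 is optimal.

**Corollary 3.6.** *Let $\beta:[0,\infty)\to(0,T]$ be concave and non-decreasing. Suppose some algorithm, of any running time, guarantees $\mathbb E[R(y)]\le\beta(k)$ for all $k$ and all $k$-policies. Then an algorithm with total running time $\tilde{\mathcal O}(T)$ guarantees $\mathbb E[R(y)]\in\tilde{\mathcal O}(\Gamma\beta(k))$.*

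The second lower bound concerns the oblivious model of [17]. The Euclidean bounds of [17, 18] apply the guarantee of CBNN to a surrogate $\boldsymbol y'$, and pay one for each trial at which $\boldsymbol y'$ differs from the comparator. Since $\rho+\Phi/\rho\ge2\sqrt\Phi$, the next theorem limits every argument of this kind.

**Theorem 3.7.** *Let $T\ge2^{d(d+1)}$ and $K<T$. There is a context sequence such that, for every random tree on $[T]$, some axis-parallel halfspace $h$ satisfies*
$$\mathbb E\left[\min_{\boldsymbol y'\in[K]^T}\left(\sum_{t\in[T]}[\![y'_t\ne1+h(x_t)]\!]+\sqrt{KT\,\Phi(\boldsymbol y')}\right)\right]\ge\frac{K^{\frac1{d+1}}T^{\frac d{d+1}}}{32d}.$$

### 3.4 Full Information

Suppose now that Learner sees all of $\boldsymbol\ell_t$ in step 3. This includes online classification.

**Theorem 3.8.** *(a) There is an algorithm with total running time $\tilde{\mathcal O}(K^2T)$ such that, for all $k$ and all $k$-policies $y$,*
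$$\mathbb E[R(y)]\in\tilde{\mathcal O}\left(\sqrt T+\Gamma\,k\,T^{1-1/d}\right).$$
*(b) For $1\le k\le T^{1/d}$, every algorithm has $\mathbb E[R(y)]\in\Omega(\sqrt{k^dT})$ for some $k$-policy and some fixed sequence of contexts and losses.*

Part (b) is the usual shattering bound, included for comparison. For $d=2$ the two parts match, up to $T^{o(1)}$, at every $k$. For larger $d$ they match at $k=\lfloor T^{1/d}\rfloor$, so the coefficient of $k$ in (a) is optimal up to the same factor.

## 4 The Algorithm

This section gives the constructions. All proofs are in the appendix.

### 4.1 Why the Nearest Neighbour Fails

Let $d=2$ and $x_t:=(t/T,\epsilon_t2^{-b})$, where the $\epsilon_t$ are independent fair bits. Give action $1+\epsilon_t$ loss $0$ and all other actions loss $1$. Then a $1$-policy has no loss. The nearest earlier context to $x_t$ is always $x_{t-1}$, so the tree says nothing about $\epsilon_t$. Any algorithm that sees the contexts only through this tree has expected regret at least $T/2$.

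We therefore group contexts into cells whose shapes respond to the data. We keep a measure on hyperplanes, and increase it on those that cross the cells in use. Later cells are cut out by samples from this measure, so they tend to avoid hyperplanes that have often been crossed.

### 4.2 Buckets

The subroutine BUCKET$(s,m)$ places each trial it receives in a *bucket* of capacity $s$. The first trial in a bucket is its *leader*. Put
$$\lambda:=C_2b,\qquad\delta:=\frac{1}{8(d+1)!\,2^{bd}},\qquad\Theta:=[-1,1]^{d+1},$$
where $C_2$ is a sufficiently large integer constant. Let $\pi$ be the uniform distribution on $\Theta$.

The subroutine keeps a measure $w$ on $\Theta$ and a growing list of *tests* $\theta\in\Theta$. The hyperplanes $\theta(x)=0$ divide the simplex $\{x\ge0:\sum_ix_i\le d\}$, which contains $\mathcal C$, into convex cells. Each cell is triangulated by barycentric subdivision. When a new test divides a cell, the simplices of that cell are discarded and the two new cells are triangulated. Appendix A.1 shows that $i\ge1$ tests create at most $C_1i^d$ simplices in all, for a constant $C_1\ge1$.

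Given a simplex $\sigma$, round the coordinates of its vertices down to multiples of $\delta/d$, and define
$$X(\sigma):=\{\theta\in\Theta:\ \theta(v)>\delta\text{ and }\theta(v')<-\delta\text{ for some rounded vertices }v,v'\}.$$

Let $q:=\lfloor(m/C_1)^{1/d}/(2\lambda^2)\rfloor$. If $q=0$ we fill buckets in order of arrival. Otherwise we set $p:=q/(2\lambda m)$ and $w:=\pi$, draw $\lambda q$ independent tests from $\pi$, and use Algorithm 1.

**Algorithm 1** BUCKET$(s,m)$ on receiving trial $t$

1. Find a current closed simplex $\sigma$ containing $x_t$.
2. If $\sigma$ owns a bucket that is not full, put $t$ in it and stop.
3. Put $t$ in a new bucket owned by $\sigma$. *Mark* this bucket with probability $p$.
4. If it is one of the first $\lambda q$ marked buckets and $w(X(\sigma))>0$, perform an *update*: draw $\lambda$ independent tests from $w$ conditioned on $X(\sigma)$, and then double $w$ on $X(\sigma)$.

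**Lemma 4.1.** *There are a constant $c_0\ge2$ and a number $\kappa\in\mathcal O(\lambda^4)$, with $\kappa\ge L+1$, such that the following holds. Let $s,m\in[T]$ and give BUCKET$(s,m)$ an adaptively chosen stream of $N\le\lambda sm$ trials.*

*(a) At most $m$ buckets are not full.*

*(b) The total time is $\tilde{\mathcal O}(N+m^{c_0})$.*

*(c) With probability at least $1-T^{-4}$, every halfspace splits at most $\kappa m^{1-1/d}$ buckets.*

### 4.3 Linking

By Lemma 4.1(b), we can only afford a number of buckets that is a small power of the stream length. We therefore form a few large buckets, join their leaders by repeated pairing, and recurse inside each bucket.

The procedure LINK$(H)$ accepts at most $2^H$ trials and gives a parent and a rank to all but the first. LINK$(0)$ does nothing. For $H\ge1$ let $J:=\lceil H/c_0\rceil$. The procedure has $J+1$ *stages*.

- Stage $0$ is a copy of BUCKET$(2^{H-J},2^J)$. Each of its buckets has its own copy of LINK$(H-J)$.
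- Stage $j\in[J]$ is a copy of BUCKET$(2,2^{J-j})$.

**Algorithm 2** LINK$(H)$ on receiving trial $t$

1. Give $t$ to stage $0$, and then to the copy of LINK$(H-J)$ for its bucket. If $t$ is not the leader of that bucket, stop.
2. For $j=1,\dots,J$, give $t$ to stage $j$. If $t$ is not the leader of its bucket there, let $n(t)$ be that leader, set $r(t):=H-J+j-1$, and stop.
3. If $t$ is not the first trial received by this copy, let $n(t)$ be that first trial and set $r(t):=H$.

The rule of Theorem 3.2 is LINK$(L)$. All copies are created when they receive their first trial.

### 4.4 Learning with Bandit Feedback

Against an oblivious Nature the tree can be passed to CBNN. Since our tree is shallow, we can instead use specialists [12], as in [13]. Their analysis is short and covers an adaptive Nature.

Fix $\eta>0$. Each vertex $v$ has weights $u_{v,a}$ for $a\in[K]$, all equal to $1$ when $v$ arrives.

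**Algorithm 3** Bandit feedback, trial $t$

1. Draw $a_t=a$ with probability $p_{t,a}$ proportional to $\sum_vu_{v,a}$, summed over the ancestors $v$ of $t$.
2. For $a\in[K]$ define
$$\hat\ell_{t,a}:=\frac{[\![a=a_t]\!]\,\ell_{t,a_t}}{p_{t,a}},\qquad f_{t,a}:=\frac{\exp(-\eta\hat\ell_{t,a})}{\sum_{a'}p_{t,a'}\exp(-\eta\hat\ell_{t,a'})}.$$
3. Multiply $u_{v,a}$ by $f_{t,a}$ for all ancestors $v$ of $t$ and all $a$.

All actions other than $a_t$ share the same factor. Each vertex can therefore store one common multiplier and a lazily allocated binary tree of partial sums over $[K]$. A trial takes time $\mathcal O(L\log K)$.

### 4.5 Learning with Full Information

Each vertex $v$ now keeps a $K\times K$ matrix $\omega_v$. Its entries start at $1$ on the diagonal and at $1/(KT^2)$ elsewhere. Let $Q_v$ be $\omega_v$ with each row normalised to sum to one, and let $\eta_v:=2^{-1-r(v)/2}$.

**Algorithm 4** Full information, trial $t$

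1. Let $v_0=1,v_1,\dots,v_D=t$ be the path from the root to $t$. Starting from state $1$, take one Markov step with each of $Q_{v_0},\dots,Q_{v_D}$, and play the final state.
2. Set $V_{t,v_D}:=\boldsymbol\ell_t$ and $V_{t,v_{i-1}}:=Q_{v_i}V_{t,v_i}$ for $i=D,\dots,1$.
3. For each $v$ on the path and all $a,a'$, multiply $\omega_v(a,a')$ by $1+\eta_v(V_{t,v}(a)-V_{t,v}(a'))$.

Each row runs the algorithm of [11], which has negligible regret to one distinguished choice. Here that choice is to copy the parent. The regret decomposes along paths as in [21].

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

[2] K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

[3] S. Ben-David, N. Bshouty and E. Kushilevitz. A composition theorem for learning algorithms with applications to geometric concept classes. *STOC*, 1997.

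[4] O. Ben-Eliezer and E. Yogev. The adversarial robustness of sampling. *PODS*, 2020.

[5] T. Chan. Optimal partition trees. *Discrete Comput. Geom.*, 2012.

[6] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, 1989.

[7] K. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 1987.

[8] M. Csikós and N. Mustafa. Algorithms for discrepancy, matchings and approximations: fast, simple, and practical. arXiv:2209.01147, 2022.

[9] D. Dobkin and R. Lipton. Multidimensional searching problems. *SIAM J. Comput.*, 1976.

[10] H. Edelsbrunner, R. Seidel and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM J. Comput.*, 1993.

[11] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

[12] Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

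[13] M. Herbster, S. Pasteris, F. Vitale and M. Pontil. A gang of adversarial bandits. *NeurIPS*, 2021.

[14] T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

[15] M. Matheny and J. Phillips. Approximate maximum halfspace discrepancy. *ISAAC*, 2021.

[16] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 1992.

[17] S. Pasteris, C. Hicks and V. Mavroudis. Nearest neighbour with bandit feedback. arXiv:2306.13773, 2023.

[18] S. Pasteris, C. Hicks and V. Mavroudis. A hierarchical nearest neighbour approach to contextual bandits. arXiv:2312.09332, 2023.

[19] J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

[20] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

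[21] M. Zinkevich, M. Johanson, M. Bowling and C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

# A Proofs

For $q\in[T]$ let $\mathcal Q_q:=\{0,2^{-b},\dots,(q-1)2^{-b}\}^d\subseteq\mathcal C$. The $d(q-1)$ axis-parallel hyperplanes between its layers separate all its points. Hence every function $\mathcal Q_q\to[K]$ extends to a $d(q-1)$-policy.

## A.1 Lemma 4.1

If $q=0$ then $m^{1/d}\in\mathcal O(\lambda^2)$. At most one bucket is not full, and the number of buckets is at most $\lambda m+1\in\mathcal O(\lambda^3m^{1-1/d})$. All three claims follow, so assume $q\ge1$.

**Part (a).** We use the zone theorem [10]: in an arrangement of $i$ hyperplanes in $\mathbb R^d$, the cells met by a further hyperplane have $\mathcal O(i^{d-1})$ faces in total.

Each test has a density given the past. Almost surely, then, the tests and the facets of the enclosing simplex are in general position. Every cell is a simple polytope, so its barycentric subdivision has $d!$ simplices per vertex.

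A vertex of a cell created by the $i$-th test is either a vertex of an old cell met by that test, or one of the $\mathcal O(i^{d-1})$ vertices on the test. Each vertex belongs to at most $2^d$ cells. The $i$-th test therefore creates $\mathcal O(i^{d-1})$ simplices, and the first $i$ tests create at most $C_1i^d$.

There are at most $\lambda q+\lambda^2q\le2\lambda^2q$ tests. By the choice of $q$, at most $m$ simplices are ever created. Each owns at most one bucket that is not full, which proves (a). In particular there are at most $\lambda m+m\le2\lambda m$ buckets.

**Part (b).** In fixed dimension, an arrangement of $\mathcal O(m)$ hyperplanes can be preprocessed in polynomial time so that the face containing a point is found in time $\mathcal O(\log m)$ [9]. We do this for the facet hyperplanes of the current simplices, at the start and after each update. Each face inside the enclosing simplex is labelled by a current simplex containing it.

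The density of $w$ and the indicator of $X(\sigma)$ are constant on the cells of an arrangement of $\mathcal O(m)$ hyperplanes in $\Theta$. To draw a test we triangulate this arrangement, choose a simplex according to its weight, and choose a uniform point in it. This also takes time polynomial in $m$. There are at most $m$ tests and at most $m$ updates, which proves (b).

**Part (c).** We first show that each halfspace has many parameter vectors with a margin.

**Lemma A.1.** *For each halfspace $h$ there is a set $\Theta_h\subseteq\Theta$ with $\pi(\Theta_h)=(\delta/(d+1))^{d+1}$ such that $(2h(x)-1)\theta(x)>2\delta$ for all $\theta\in\Theta_h$ and $x\in\mathcal C$.*

*Proof.* Consider the polyhedron $\{\theta:(2h(x)-1)\theta(x)\ge1\text{ for all }x\in\mathcal C\}$. It is non-empty, since we can shift a hyperplane defining $h$ off $\mathcal C$ and then scale. It has a vertex $\theta^*$, since $\mathcal C$ affinely spans $\mathbb R^d$.

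This vertex solves $d+1$ equations whose determinant has absolute value at least $2^{-bd}$. Cramer's rule gives $\|\theta^*\|_\infty\le(d+1)!\,2^{bd}=1/(8\delta)$. Let $\Theta_h$ be the cube of half-width $\delta/(d+1)$ centred at $4\delta\theta^*$. It lies in $\Theta$, and its members satisfy $(2h(x)-1)\theta(x)\ge3\delta$. □

The sets $\Theta_h$ are disjoint, so there are $2^{\mathcal O(b)}$ halfspaces. Because of the rounding, the family $\mathcal X$ of all possible sets $X(\sigma)$ also has size $2^{\mathcal O(b)}$. Rounding a vertex changes $\theta(\cdot)$ by at most $\delta$, which gives two facts.

1. If $\sigma$ is a current simplex then $X(\sigma)$ contains no test. Such a test would take both strict signs on $\sigma$, which lies within one cell.
2. If $h$ splits $\sigma\cap\mathcal C$ then $\Theta_h\subseteq X(\sigma)$. Indeed, each $\theta\in\Theta_h$ exceeds $2\delta$ at one vertex of $\sigma$ and is below $-2\delta$ at another.

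We now define three good events. Two of them use Ville's inequality: a non-negative supermartingale starting at $1$ ever reaches $e^\lambda$ with probability at most $e^{-\lambda}$.

*Few marks.* The probability that at least $\lambda q$ buckets are marked is at most
$$\binom{2\lambda m}{\lambda q}p^{\lambda q}\le(e/\lambda)^{\lambda q}\le e^{-\lambda}.$$

*Tests hit heavy sets.* Let $\mu$ be the sum of the conditional distributions from which the tests so far were drawn. For fixed $X\in\mathcal X$, the process $[\![X\text{ contains no test}]\!]\,e^{\mu(X)}$ is a supermartingale, because $(1-z)e^z\le1$. So, except with probability $|\mathcal X|e^{-\lambda}$, we have at all times
$$\mu(X)\le\lambda\quad\text{for every }X\in\mathcal X\text{ that contains no test.}\tag{1}$$

*Marks track splits.* For a halfspace $h$, let $S_h$ count the buckets so far whose owner $\sigma$ has $\sigma\cap\mathcal C$ split by $h$. Let $M_h$ count the marked ones among them. The owner is fixed before the mark is drawn and $1-p/2\le e^{-p/2}$, so $2^{-M_h}e^{pS_h/2}$ is a supermartingale. So, except with probability $2^{\mathcal O(b)}e^{-\lambda}$,
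$$pS_h/2\le\lambda+M_h\quad\text{for all }h.\tag{2}$$

Since $\lambda=C_2b$ and $b\ge L$, all three events hold with probability at least $1-T^{-4}$ when $C_2$ is large. Assume that they do.

We claim that $\lambda q\,w\le\mu$, as measures, before and after every update. Initially the two are equal. Consider an update on $X=X(\sigma)$, and let $\nu$ be $w$ conditioned on $X$. Fact 1, Equation (1) and the inductive hypothesis give $w(X)\le1/q$. The update adds $w(X)\nu$ to $w$ and $\lambda\nu$ to $\mu$, so the claim persists.

Each of the at most $\lambda q$ updates thus adds mass at most $1/q$, and $w(\Theta)\le1+\lambda$. By Fact 2 and the first event, each bucket counted by $M_h$ doubled $w$ on $\Theta_h$. Hence $2^{M_h}\pi(\Theta_h)\le1+\lambda$, which gives $M_h\le\lambda$ for large $C_2$. By Equation (2),
$$S_h\le4\lambda/p=8\lambda^2m/q\in\mathcal O(\lambda^4m^{1-1/d}).$$
Every bucket split by $h$ is counted by $S_h$, which proves (c).

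## A.2 Theorem 3.2

Put $H_0:=L$. While $H_i\ge1$, put $J_i:=\lceil H_i/c_0\rceil$ and $H_{i+1}:=H_i-J_i$. Copies at recursion depth $i$ are copies of LINK$(H_i)$. We have
$$H_i\le Le^{-i/c_0},\qquad\sum_iJ_i=L.\tag{3}$$

**Stream lengths.** In a copy of LINK$(H)$, let $N_j$ be the number of buckets at stage $j$. Lemma 4.1(a) gives $N_0\le2\cdot2^J$ and $N_j\le N_{j-1}/2+2^{J-j}$. By induction,
$$N_j\le(j+2)2^{J-j}.$$
The lemma applies at each step because $N_{j-1}\le\lambda\cdot2\cdot2^{J-j}$. In particular $N_J\le J+2$.

**Running time.** By the bound on $N_0$, there are at most $2^i2^{L-H_i}$ copies at depth $i$. When $H_i\ge1$, Equation (3) gives $2^i\le L^{c_0}$. In each copy, the terms $m^{c_0}$ of Lemma 4.1(b) sum to $\mathcal O(2^{c_0J_i})=\mathcal O(2^{H_i})$. Each trial visits at most $\sum_i(J_i+1)\le2L$ stages. The total time is therefore $\tilde{\mathcal O}(T)$.

**Part (a).** A path to the root uses at most $J_i+1$ edges created at depth $i$, so the height is at most $2L$. At depth $i$, a vertex receives at most $J_i$ children in step 2 and at most $J_i+1$ in step 3. The total is at most $3L$.

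**Part (b).** In a copy of LINK$(H)$, a stage-$0$ leader gathers the at most $2^{H-J}$ trials of its bucket. Each later stage at most doubles this number. A trial attached at stage $j$ therefore has at most $2^{H-J+j-1}$ descendants, and one attached in step 3 has at most $2^H$.

By induction on depth, the first trial of a copy of LINK$(H)$ has rank at least $H$. Every leader at stage $j$ then has rank at least $H-J+j$. This gives $r(n(t))\ge r(t)$ in both steps.

**Part (c).** At most $2LT\le T^2$ copies of BUCKET are created. Apply Lemma 4.1(c) to each, conditionally on the history at its creation. With probability at least $1-T^{-2}$ its conclusion holds for all of them. Assume this and fix a halfspace $h$.

By induction, $h$ splits the streams of at most $\kappa^i2^{(L-H_i)(1-1/d)}$ copies at depth $i$. Only these copies attach trials that $h$ cuts.

A copy at depth $i$ assigns ranks $j\in[H_{i+1},H_i]$, and attaches at most $\kappa2^{(H_i-j)(1-1/d)}$ cut trials of rank $j$. For $j<H_i$, this is Lemma 4.1(c) applied to the stage with $m=2^{H_i-j-1}$. For $j=H_i$, it holds because $J_i+1\le\kappa$.

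Depth $i$ thus contributes at most $\kappa^{i+1}(T/2^j)^{1-1/d}$ cut trials of rank $j$. At most two depths assign rank $j$. By Equation (3), both satisfy $i\le c_0\ln(L/\max\{j,1\})$. We can therefore take
$$\Gamma_j:=2\kappa^{1+c_0\ln(L/\max\{j,1\})}.$$

## A.3 Theorem 3.4

**Lemma A.2.** *Run Algorithm 3 on the tree of Theorem 3.2. Let $\boldsymbol y'\in[K]^T$ be random, with $y'_t$ determined before $a_t$ is drawn. Then*
$$\mathbb E\sum_t(\ell_{t,a_t}-\ell_{t,y'_t})\le\frac{\eta KT}2+\frac{8L^2\ln(KT)}\eta\,\mathbb E[\Phi(\boldsymbol y')].$$

*Proof.* Step 3 preserves the total weight, so no weight ever exceeds $KT$.

Call a vertex *mixed* if $\boldsymbol y'$ is not constant on its descendants. By Theorem 3.2(a), there are at most $2L(\Phi(\boldsymbol y')-1)$ mixed vertices. Partition $[T]$ into the mixed vertices, as singletons, and the maximal subtrees of descendants on which $\boldsymbol y'$ is constant. Each such subtree is the whole tree or hangs from a mixed vertex. There are hence at most $8L^2\Phi(\boldsymbol y')$ parts.

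The product of $f_{t,y'_t}$ over a subtree part with root $v$ is the final value of $u_{v,y'_v}$. For a singleton $\{t\}$, it is the value of $u_{t,y'_t}$ just after trial $t$. On every outcome, therefore,
$$\sum_t\ln f_{t,y'_t}\le8L^2\Phi(\boldsymbol y')\ln(KT).$$

The inequalities $e^{-z}\le1-z+z^2/2$, for $z\ge0$, and $\ln(1+z)\le z$ give
$$\ln f_{t,y'_t}\ge\eta\,\ell_{t,a_t}-\eta\,\hat\ell_{t,y'_t}-\frac{\eta^2}2\sum_ap_{t,a}\hat\ell_{t,a}^2.$$
Condition on everything before the draw of $a_t$. Then $\hat\ell_{t,y'_t}$ has mean $\ell_{t,y'_t}$ and the last sum has mean at most $K$. Summing over $t$ proves the lemma. □

Set $\eta:=A/(KT)$. Choose $j^*\in\{0,\dots,L\}$ so that $m:=T/2^{j^*}$ satisfies $m\le A/K<2m$. Given a $k$-policy $y$, define
$$y'_t:=\begin{cases}y(x_t)&\text{if }r(t)\ge j^*,\\ y'_{n(t)}&\text{otherwise.}\end{cases}$$
This is determined before $a_t$ is drawn.

Assume the event of Theorem 3.2(c). A trial cut by $y$ is cut by one of its $k$ halfspaces. Ranks do not decrease towards the root, so $y'_t\ne y'_{n(t)}$ only if $r(t)\ge j^*$ and $y$ cuts $t$. Hence
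$$\Phi(\boldsymbol y')\le1+k(L+1)\Gamma_{j^*}m^{1-1/d}.\tag{4}$$
If $y'_t\ne y(x_t)$ then $y$ cuts an ancestor of $t$ of rank below $j^*$. By Theorem 3.2(b),
$$\sum_t[\![y'_t\ne y(x_t)]\!]\le k\sum_{j<j^*}\Gamma_j2^j(T/2^j)^{1-1/d}=kTm^{-1/d}\sum_{j<j^*}\Gamma_j2^{(j-j^*)/d}.\tag{5}$$
The left sides of (4) and (5) are always at most $T$, so the failure event adds at most $1/T$ to their expectations.

We have $\eta KT=A$, $1/\eta\le A$ and $m^{1-1/d}/\eta\le T(K/A)^{1/d}$. Also $Tm^{-1/d}\le2T(K/A)^{1/d}$. Lemma A.2, together with (4) and (5), now gives the first bound.

If $A\le KT^{1-\epsilon}$ then $j^*\ge\epsilon L$. For $j\ge j^*/2$ we then have $\Gamma_j\in\tilde{\mathcal O}(1)$. For $j<j^*/2$ we have $\Gamma_j2^{(j-j^*)/d}\le\Gamma T^{-\epsilon/(2d)}\in\mathcal O(1)$. So $\Gamma$ can be dropped.

Finally, $A=K^{1/(d+1)}T^{d/(d+1)}$ satisfies this condition with $\epsilon=1/(d+1)$, and has $T(K/A)^{1/d}=A$.

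## A.4 Theorem 3.5

Let $q:=\lceil(72A/K)^{1/d}\rceil$, which is at most $\lceil6\sqrt T\rceil\le T$. Let $m:=\lfloor K/2\rfloor\ge K/3$. Contexts are i.i.d. and uniform on $\mathcal Q_q$.

Draw $g:\mathcal Q_q\to[K]$ with independent values. With probability $3/4$ we have $g(x)=1$. Otherwise $g(x)$ is uniform on $\{2,\dots,K\}$, and we call $x$ *rich*.

Every point starts *live*. At a live point $x$, action $1$ has loss $1/2$ and an action $a\ge2$ has loss $[\![a\ne g(x)]\!]$. The point stops being live once Learner has received loss $0$ there, or has received loss $1$ there $m$ times. From then on, all its losses are $1/2$.

Condition on Learner's observations up to and including a live context $x_t$. The law of $g(x_t)$ is its prior conditioned to avoid at most $m-1\le(K-1)/2$ actions from $\{2,\dots,K\}$. Hence $x_t$ is rich with conditional probability at least $1/8$. Any given $a\ge2$ equals $g(x_t)$ with conditional probability at most $(1/4)/(3/4)=1/3$.

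Let $Z$ count the trials on which Learner plays some $a\ge2$ at a live point. Each such trial has conditional expected loss at least $2/3$, and all other trials have loss $1/2$. So
$$\mathbb E\sum_t\ell_{t,a_t}\ge T/2+\mathbb E[Z]/6.$$
Action $1$ has total loss exactly $T/2$. The hypothesis, averaged over $g$, gives $\mathbb E[Z]\le6A$.

A point that stops being live is either rich or contributes $m$ to $Z$. The expected number of such points is at most
$$q^d/4+6A/m\le q^d/4+18A/K\le q^d/2.$$
Since $x_t$ is uniform and independent of the past, it is live with probability at least $1/2$. It is therefore live and rich with probability at least $1/16$.

The policy $g$ has loss $0$ on those trials and loss $1/2$ on all others. Its expected loss is at most $T/2-T/32$, while Learner's is at least $T/2$. Some value of $g$ thus gives expected regret at least $T/32$. This $g$ extends to a $k$-policy with $k=d(q-1)\le d(72A/K)^{1/d}$.

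## A.5 Corollary 3.6

Put $A:=\max\{\beta(0),\sqrt{KT}\}$ and $k^*:=d(72A/K)^{1/d}$. For $K\le T$, every bandit algorithm has worst-case regret $\Omega(\sqrt{KT})$ against constant policies [1]. Hence $A\in\mathcal O(\beta(0))$.

Theorem 3.5 and monotonicity give $\beta(k^*)\ge T/32$. By concavity and monotonicity,
$$\beta(k)\ge\max\left\{\beta(0),\ \frac T{32}\min\{1,k/k^*\}\right\}.$$
The result follows from Theorem 3.4 and the trivial bound $R(y)\le T$.

## A.6 Theorem 3.7

Let $q:=\lceil(T/K)^{1/(d+1)}\rceil$. The assumptions give $q\ge2$ and $q^d\le2^dT^{d/(d+1)}\le T$. Let the contexts cycle through $\mathcal Q_q$. Each point appears at most $m:=\lceil T/q^d\rceil$ times, where $m\le2T/q^d\le T/2$.

Given a tree, list its vertices in depth-first order. Divide the list into $\lfloor T/(2m)\rfloor$ blocks of $2m$ consecutive trials, discarding the remainder. Sort each block by context and pair its $i$-th trial with its $(i+m)$-th. This gives at least $T/4$ disjoint pairs, each with two distinct contexts.

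For each pair, choose a coordinate in which its contexts differ. Assign the pair to the axis-parallel halfspace whose boundary lies just above the smaller value. This halfspace splits the pair. Let $Z_h$ be the number of pairs assigned to $h$.

Each such pair has a member in the layer just below the boundary, so $Z_h\le mq^{d-1}$. There are fewer than $dq$ of these halfspaces, so we can fix one with $\mathbb E[Z_h]\ge T/(4dq)$.

Take any $\boldsymbol y'$ and let $D:=\sum_t[\![y'_t\ne1+h(x_t)]\!]$. A depth-first traversal crosses each edge at most twice, so $\boldsymbol y'$ is non-constant on at most $2\Phi(\boldsymbol y')$ blocks. In every other block, each pair assigned to $h$ contributes at least one to $D$. Hence
$$D+2m\,\Phi(\boldsymbol y')\ge Z_h.$$
So either $D\ge Z_h/2$, or
$$\Phi(\boldsymbol y')\ge\frac{Z_h}{4m}\ge\frac{Z_h^2}{4m^2q^{d-1}}\ge\frac{Z_h^2\,q^{d+1}}{16T^2}\ge\frac{Z_h^2}{16KT}.$$
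In both cases $D+\sqrt{KT\Phi(\boldsymbol y')}\ge Z_h/4$. Taking expectations and using $q\le2(T/K)^{1/(d+1)}$ completes the proof.

## A.7 Theorem 3.8

**Part (a).** Algorithm 4 takes time $\mathcal O(K^2L)$ per trial. Write $y_v:=y(x_v)$, with the convention $y_{n(1)}:=1$. Let $Q_{t,v}$ be the matrix $Q_v$ used on trial $t$. Learner's conditional expected loss on trial $t$ is $(Q_{t,1}V_{t,1})(1)$. Telescoping along each path gives
$$\sum_t\big((Q_{t,1}V_{t,1})(1)-\ell_{t,y_t}\big)=\sum_vR_v,$$
where
$$R_v:=\sum_{t}\big((Q_{t,v}V_{t,v})(y_{n(v)})-V_{t,v}(y_v)\big).$$
Here and below, for fixed $v$, the sum is over the at most $2^{r(v)}$ descendants $t$ of $v$.

Fix $v$ and put $a:=y_{n(v)}$. The sum of row $a$ of $\omega_v$ starts at no more than $1+T^{-2}$. On trial $t$ it is multiplied by $1+\eta_v(V_{t,v}(a)-(Q_{t,v}V_{t,v})(a))$. If $W$ is its final value, then
$$\sum_t\big((Q_{t,v}V_{t,v})(a)-V_{t,v}(a)\big)\le\frac{T^{-2}-\ln W}{\eta_v}.\tag{6}$$

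Suppose $y_v=a$. The diagonal entry never changes, so $W\ge1$ and $R_v\le2T^{-3/2}$.

Suppose $y_v\ne a$. All entries of $V_{t,v}$ lie in $[0,1]$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. The entry $\omega_v(a,y_v)$ therefore gives
$$\ln W\ge-\ln(KT^2)+\eta_v\sum_t\big(V_{t,v}(a)-V_{t,v}(y_v)\big)-\eta_v^22^{r(v)}.$$
Substituting into (6) gives $R_v\in\mathcal O(L\,2^{r(v)/2})$.

On the event of Theorem 3.2(c) we thus have
$$\sum_vR_v\in\tilde{\mathcal O}\Big(\sqrt T+k\sum_{j=0}^L\Gamma_j2^{j/2}(T/2^j)^{1-1/d}\Big)\subseteq\tilde{\mathcal O}\big(\sqrt T+\Gamma kT^{1-1/d}\big),$$
since $1-1/d\ge1/2$. The failure event contributes at most $1/T$ to the expected regret.

**Part (b).** Let $q:=\lfloor k/d\rfloor+1$, so that $k/d<q\le k$ and $d(q-1)\le k$. Present each point of $\mathcal Q_q$ exactly $m:=\lfloor T/q^d\rfloor\ge1$ times, and give all remaining trials zero loss.

On each presentation, a fair coin chooses which of actions $1$ and $2$ has loss $0$. All other actions have loss $1$. Learner's expected loss is at least $m/2$ per point. By Khintchine's inequality, the better of the two actions in hindsight has expected loss $m/2-\Omega(\sqrt m)$.

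Choosing that action at every point defines a $k$-policy. Some outcome of the coins therefore gives regret $\Omega(q^d\sqrt m)=\Omega(\sqrt{k^dT})$.
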